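\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}

\title[Sparse joint shift in polynomial time]{Polynomial-time estimation under sparse joint shift without finding the shifted features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under sparse joint shift (SJS), the label and an unknown set of $m$ out of $d$ features change their joint distribution between source and target. The known estimator with guarantees searches through all candidate sets, and finding the right set is as hard as learning sparse parities with noise. We show that the search can be avoided. Suppose that the source can be simulated conditionally, its features are weakly dependent within each class, and a classifier's confusion matrix stays well conditioned given any slightly more than $m^2$ (and at least $\log d$) features. Then class prior probabilities, risks and all other bounded target expectations can be estimated from $n$ unlabelled observations in time polynomial in $d$ and $n$, with an exponent independent of $m$. For bounded importance weights the error is of order $n^{-1/2}$, independently of $d$, $m$ and the ranges of the features. If only $2m$ features may be conditioned on, every fixed accuracy is attainable in time almost linear in $d$ for fixed $m$. Without weak dependence, $d^{\Omega(m)}$ statistical queries can be necessary.
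\end{abstract}

\maketitle

\section{Introduction}

\emph{Sparse joint shift (SJS)}, a model due to Chen et al.~\cite{CZZ}, lets the label and $m$ of the $d$ features change their joint distribution while the conditional distribution of the other features stays fixed. Its purpose is to make class prior probabilities and classifier performance estimable from unlabelled target data. The difficulty is that the shifted features are unknown. The estimator for which Chen et al.\ prove a guarantee compares all candidate sets, and for fixed $m$ it inspects of the order of $d^{2m}$ marginal distributions.

Tasche~\cite{T} showed that SJS passes from a set of features to its supersets. He suggested reducing the computational cost on this basis, by leaving out one feature at a time. However, no method that begins by finding the shifted features can be expected to be efficient in general, because that task contains the sparse noisy parity problem (Remark~\ref{rm:parity} below). In this paper, we show that leaving out features nevertheless leads to a polynomial-time estimator, which never identifies the shift.

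We say that the rank condition of \cite{T} holds at \emph{depth} $K$ if the confusion matrix is well conditioned given any $K$ features. The identifiability theorems of \cite{CZZ,T} use depth $2m$. The paper contributes the following results:
\begin{itemize}
\item For a known source with weakly dependent features and depth of order $m^{2+a}+\log d$, for any fixed $a>0$, we estimate every bounded target expectation in polynomial time (Theorem~\ref{th:main} below). The error is $O(n^{-1/2})$ with a constant that involves neither $d$ nor $m$. The features may be discrete or continuous, and the importance weights need only be bounded.
\item Consequently, every supervised statistical query algorithm can be run on the target without target labels, with polynomial overhead (Corollary~\ref{co:sq}).
\item At depth $2m$, we obtain a running time that is almost linear in $d$, with a factor depending on $m$ and the accuracy (Theorem~\ref{th:2m}).
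\item We prove that weak dependence cannot be dropped. One unobserved binary variable in the source can force $d^{\Omega(m)}$ statistical queries, at any prescribed depth (Theorem~\ref{th:lower}).
\end{itemize}

The idea is as follows. A confusion matrix estimator that conditions on the wrong features is biased. We write its bias as a weighted sum of new target expectations. Each of these belongs to a random block of features and vanishes unless the block contains a shifted feature. The weights can be arranged such that no feature carries a total weight of more than $O(K^{-1/2})$. We estimate the new expectations recursively and set small estimates to zero. Errors then propagate only through $m$ features, and so they shrink by a factor $O(m/\sqrt K)$ at every level of the recursion.

Section~\ref{se:related} reviews earlier work and Section~\ref{se:setting} states the assumptions. The decomposition of the bias is developed in Section~\ref{se:analyses}, and Section~\ref{se:how} contains the estimators and the lower bound. Standard tools are collected in Appendix~\ref{se:tools}. The longer proofs are deferred to Appendix~\ref{se:proofs}.

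\section{Related work}
\label{se:related}

The following lines of research are closest to our problem:
\begin{itemize}
\item Estimation under SJS. For features with $v$ values, Theorem~3 of Chen et al.~\cite{CZZ} bounds the error of the exhaustive method SEES-d by a multiple of $\sqrt{m\log(dv)/n}$. That method needs only a sample from the source and no weak dependence. Their convex method SEES-c has no error guarantee. Tasche~\cite{T} introduced the conditional confusion matrix method on which we build. It extends the classical method for prior probability shift (Saerens et al.~\cite{Saerens}, Lipton et al.~\cite{Lipton}). Amoukou et al.~\cite{Amoukou} use SJS to justify an explanation method based on reweighting. We know of no earlier estimator for SJS with a proven error bound and running time $d^{o(m)}$.
\item Junta distributions (Aliakbarpour et al.~\cite{ABR}). These are sparse shifts without labels. Beretta~\cite{Beretta} showed that learning them is computationally equivalent to learning sparse parities with noise. Chen, Jayaram, Levi and Waingarten~\cite{CJLW} avoid this barrier by conditional sampling from the \emph{unknown} distribution. We use conditional sampling only from the source.
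\item Missing data and instruments. An unshifted feature acts as a shadow variable (Miao and Tchetgen Tchetgen~\cite{Miao}). If many features were each informative given all the others, one could combine the leave-one-out estimates by a majority rule, as is done for invalid instruments (Kang et al.~\cite{Kang}). This amounts to a rank condition at depth $d-1$, which fails in Example~\ref{ex:main} below.
\end{itemize}

Several ingredients of the proofs have precedents. Estimating a functional without recovering a sparse support is the theme of debiased regression (Zhang and Zhang~\cite{ZZ}), and the thresholding step goes back to Donoho and Johnstone~\cite{DJ}. Poisson equations for Gibbs samplers are used in Stein's method (Bresler and Nagaraj~\cite{BN}). Our treatment of overloaded features is modelled on the removal of congested edges by Christiano et al.~\cite{CKMST}. The lower bound combines the orthogonality argument of Blum et al.~\cite{Blum} with the link between derivatives in the bias and Fourier levels that was exploited by Arpe and Mossel~\cite{AM}.

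\section{Setting}
\label{se:setting}

The features $X_1,\ldots,X_d$ take values in standard Borel spaces, and the label $Y$ takes values in $\{1,\ldots,\ell\}$, $\ell\ge2$. The source distribution $P$ and the target distribution $Q$ are defined on the product $\Omega$ of these spaces. As in \cite{T}, we write $A_i=\{Y=i\}$, $\mathcal A=\sigma(Y)$ and $\mathcal H=\sigma(X_1,\ldots,X_d)$. For $J\subset[d]=\{1,\ldots,d\}$, let $\F_J=\sigma(X_j,\,j\in J)$.

The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For vectors and matrices, $|\cdot|$ is the Euclidean or operator norm. The symbol $\E$ denotes expectation over the random choices of an algorithm, and $c$ denotes universal positive constants. For $J,B\subset[d]$ we define the orthogonal projections
\[
\Pi_Jg=E_P[g\,|\,\sigma(\F_J\cup\mathcal A)],\qquad D_B=\Id-\Pi_{[d]\setminus B},\qquad D_j=D_{\{j\}}.
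\]

\begin{definition}
For an integer $m\ge1$ and $W\ge1$, let $\QQ(m,W)$ be the set of probability measures $Q$ that have a density $w\le W$ with respect to $P$ which is $\sigma(\F_I\cup\mathcal A)$-measurable for some $I\subset[d]$ with $|I|\le m$.
\end{definition}

By Theorem~4.1 of \cite{T}, this measurability is the same as $\F_I$-SJS. Note that $\|w\|^2\le W$. The nestedness of SJS (Corollary~4.3 and Remark~4.4 of \cite{T}) enters our arguments in the following form. For all $g\in L^2(P)$,
\begin{equation}\label{eq:null}
E_Q[D_Bg]=\langle D_Bw,g\rangle=0\qquad\text{if }B\cap I=\emptyset.
\end{equation}

We fix a hard or soft classifier, that is, an $\mathcal H$-measurable probability vector $\mathbf s\in\mathbb R^\ell$. With $\mathbf e_i$ the $i$th unit vector, its \emph{conditional confusion matrix} is
\[
M_J=E_P[\mathbf s\,\mathbf e_Y^\top\,|\,\F_J].
\]

\begin{assumption}[Rank condition at depth $K$]\label{as:rank}
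There are $\gamma>0$ and $0\le\beta<1$ such that for all $J$ with $|J|\le K$, the smallest singular value of $M_J$ satisfies $P[\sigma_{\min}(M_J)<\gamma]\le\beta$.
\end{assumption}

$M_J$ is the matrix $R$ of Theorem~4.7 of \cite{T}, with its $i$th column multiplied by $P[A_i\,|\,\F_J]$. For $K=2m$ and $\beta=0$, Assumption~\ref{as:rank} is therefore a quantitative form of the identifiability condition of that theorem. The entries of the $i$th column are non-negative and sum to $P[A_i\,|\,\F_J]$. Hence
\begin{equation}\label{eq:balance}
P[A_i\,|\,\F_J]\ge\gamma\quad\text{on }\{\sigma_{\min}(M_J)\ge\gamma\},
\end{equation}
and in particular $\gamma\le1/\ell\le1/2$. Since $M_{[d]}$ has rank one, we also have $K<d$.

\begin{assumption}[Weak dependence within classes]\label{as:weak}
There is $\kappa\ge1$ such that for all $J$ with $|J|\le K$ and all $g\in L^2(P)$,
\[
\|g-\Pi_Jg\|^2\le\kappa\sum_{j\notin J}\|D_jg\|^2.
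\]
\end{assumption}

This is approximate tensorisation of variance (Caputo et al.~\cite{CMT}) for the distribution of the features given $X_J$ and $Y$. It holds with $\kappa=1$ if the features are independent within each class (Efron and Stein~\cite{ES}). It holds with $\kappa$ independent of $d$ for Gaussian classes with well-conditioned covariance matrices (Amit~\cite{Amit}) and under Dobrushin's condition (Wu~\cite{Wu}). Throughout, we abbreviate
\[
\Gamma=9\kappa/\gamma^2\ \ge\ 36.
\]

In \cite{T}, the source is regarded as completely known. We give this a computational meaning.

\begin{assumption}[Access to the data]\label{as:access}
Each of the following counts as one operation: a step of real arithmetic, drawing a uniform random number, evaluating $\mathbf s$ or the function whose expectation is sought, and drawing from $P[\,\cdot\,|\,\F_J]$ or $P[\,\cdot\,|\,\sigma(\F_J\cup\mathcal A)]$ at a given point, for any $J\subset[d]$. The bounds $m,W,K,\gamma,\kappa$ are known. Of the target, only $n$ independent unlabelled feature vectors are available.
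\end{assumption}

\begin{example}\label{ex:main}
Let $\ell=2$ and let the features be independent under $P$. Let $\mathbf s=(\mathbf 1_{C_1},\mathbf 1_{C_2})$ be any hard classifier with $2/3\le P[A_i\,|\,\mathcal H]\le9/10$ on $C_i$.

Given $X_J$ and $Y$, the remaining features have a density with respect to a product measure whose supremum is at most $9$ times its infimum. Conditional variances are minimal mean squared errors, so the Efron--Stein inequality gives Assumption~\ref{as:weak} with $\kappa=9$. With $p_J=P[C_1\,|\,\F_J]$ we have $\sigma_{\min}(M_J)\ge\det M_J\ge p_J(1-p_J)/3$, which is at least $1/16$ if $1/4\le p_J\le3/4$. Thus Assumption~\ref{as:rank} holds as long as no $K$ features come close to determining the classifier's output.

For the majority vote of an odd number $d$ of fair signs, $1/4\le p_J\le3/4$ holds whenever $|J|\le d/2$ and $|\sum_{j\in J}X_j|\le c\sqrt d$. We may therefore take $\beta=0$ for $K\le c\sqrt d$, and $\beta=2e^{-cd/K}$ for $K\le cd$. By contrast, given $d-1$ features, $M_J$ is singular with probability $1-O(d^{-1/2})$.\hfill\qed
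\end{example}

The functions constructed below are high-dimensional integrals. We never evaluate them exactly.

\begin{definition}
A \emph{simulator} of a function $g$ on $\Omega$, with \emph{bound} $b\ge1$, is a randomised procedure whose output $\widetilde g(\omega)$ lies in $[-b,b]$ and satisfies $\E\,\widetilde g(\omega)=g(\omega)$ for $P$-almost all inputs $\omega$. It is \emph{label-free} if it does not read the label of its input.
\end{definition}

Null sets cause no difficulty here, because all our sampling steps preserve $P$ and because $Q\ll P$.

\section{Analyses of the bias of confusion matrix estimators}
\label{se:analyses}

Assumptions~\ref{as:rank}, \ref{as:weak} and \ref{as:access} are in force in this section. We split an arbitrary function of features and label into an observable part and a remainder to which \eqref{eq:null} applies.

\subsection{One conditioning set}

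Fix $J$ with $|J|\le K$ and $0<\rho<1$. Let $B$ be a random subset of $[d]\setminus J$ that contains each element independently with probability $\rho$. The operator
\[
T=\E\,\Pi_{[d]\setminus B}=\Id-\E D_B
\]
is the transition operator of the Markov chain that redraws the features in a random block $B$, given the other features and the label. It is self-adjoint, with $0\le T\le\Id$ and $T\Pi_J=\Pi_JT=\Pi_J$.

The first lemma is an inequality of the type known as uniform block factorisation (Chen, Liu and Vigoda~\cite{CLV}). We include a proof of the version that we need.

\begin{lemma}\label{le:block}
On the kernel of $\Pi_J$, the norm of $T$ is at most $1-\rho/\kappa$.
\end{lemma}

\begin{proof}
The operator $L=\sum_{j\notin J}D_j$ maps $\ker\Pi_J$ into itself, and there $L\ge\kappa^{-1}\Id$ by Assumption~\ref{as:weak}. For $f\in\ker\Pi_J$, let $g=L^{-1}f$ and $g_B=\sum_{j\in B}D_jg$. Then $D_Bg_B=g_B$, $\E g_B=\rho f$, and
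\[
\E\|g_B\|^2=\rho^2\|f\|^2+\rho(1-\rho)\langle g,f\rangle\le\rho\kappa\|f\|^2.
\]
The Cauchy--Schwarz inequality gives
\[
\rho\|f\|^2=\E\langle D_Bf,g_B\rangle\le\bigl(\E\|D_Bf\|^2\bigr)^{1/2}\sqrt{\rho\kappa}\,\|f\|.
\]
Hence $\langle f,(\Id-T)f\rangle=\E\|D_Bf\|^2\ge(\rho/\kappa)\|f\|^2$.
\end{proof}

\begin{lemma}\label{le:one}
Let $0<\zeta<1$. Suppose that $\|f\|\le1$ and that $f$ has a simulator with a bound $b$ such that $b\sqrt\beta\le\gamma\zeta/9$. Then there are an $\mathcal H$-measurable function $\phi$ and a function $v$ with
\begin{equation}\label{eq:one}
\|\phi\|\le2/\gamma,\qquad\bigl\|f-\phi-\rho^{-1}\E D_Bv\bigr\|\le\zeta,\qquad\E\|D_Bv\|^2\le\rho\Gamma.
\end{equation}
The function $\phi$ has a label-free simulator with bound $2b/\gamma$, and $v$ has a simulator with bound $b\,(\Gamma/\zeta)^c$. Each of them calls the simulator of $f$ at most twice and makes at most $d\,(\Gamma/(\rho\zeta))^c$ other operations.
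\end{lemma}

The proof is in Appendix~\ref{se:proofs}. The function $\phi$ is a simulated version of the conditional confusion matrix estimator of \cite{T}, and $v$ approximately solves the Poisson equation of $T$ for the remainder $f-\phi$.

\subsection{Spreading the remainder over the features}

With a single set $J$, the remainder may be concentrated on a few features, and these could be the shifted ones. We prevent this by averaging over many sets $J$. A feature is conditioned on as soon as it has received too much weight.

\begin{proposition}[Splitting]\label{pr:split}
Let $K\ge\max\{\Gamma,\log d\}$, and put
\[
S=9K^3,\qquad\tau=7\sqrt{\Gamma/K}.
\]
Suppose that $\|f\|\le1$ and that $f$ has a simulator with a bound $b$ such that $b\sqrt\beta\le\gamma/(9K)$. For $0<\delta<1/2$, a randomised procedure finds, with probability at least $1-\delta$, sets $B_1,\ldots,B_S\subset[d]$ and a representation
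\begin{equation}\label{eq:split}
f=\phi+\tau f_0+\sum_{t=1}^Sc_tf_t,\qquad c_t\ge0,
\end{equation}
with the following properties:
\begin{itemize}
\item[(i)] $\phi$ is $\mathcal H$-measurable, $\|\phi\|\le2/\gamma$, and $\|f_t\|\le1$ for $t=0,\ldots,S$.
\item[(ii)] $f_t=D_{B_t}f_t$ for $t=1,\ldots,S$.
\item[(iii)] $\sum_{t:\,j\in B_t}c_t\le2\tau$ for every $j\in[d]$.
\item[(iv)] The functions $\phi,f_0,\ldots,f_S$ are given by simulators with bound $K^cb$, and that of $\phi$ is label-free. Each calls the simulator of $f$ at most six times and makes at most $dK^c$ other operations.
\end{itemize}
The procedure calls the simulator of $f$ at most $(Kb\log(2/\delta))^c$ times and makes at most $d\,(Kb\log(2/\delta))^c$ other operations.
\end{proposition}

The proof is in Appendix~\ref{se:proofs}. Two features of the proposition are essential. The representation \eqref{eq:split} is exact, because all approximation errors are collected in $f_0$. And the number of terms and the growth of the bounds are polynomial in $K$ alone, whatever the dimension and the accuracy required in the end.

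\section{How to estimate without searching?}
\label{se:how}

Let $f:\Omega\to[-1,1]$ be measurable. We want to estimate $E_Q[f]$. The choice $f=\mathbf 1_{A_i}$ gives a class prior probability, and the loss of any classifier gives its target risk.

\subsection{Estimation in polynomial time}

\begin{theorem}\label{th:main}
For every $0<a\le1$ there is a constant $C$, depending only on $a$, with the following property. Let Assumptions~\ref{as:rank}, \ref{as:weak} and \ref{as:access} hold with
\begin{equation}\label{eq:depth}
K\ge\max\Bigl\{\bigl(210\,m\sqrt\kappa/\gamma\bigr)^{2+a},\ \log d\Bigr\}\qquad\text{and}\qquad\beta\le(Kn)^{-C}.
\end{equation}
Then for every $0<\alpha<1$, an estimator $\widehat\theta$ can be computed in at most $(dn)^C$ operations such that for every $Q\in\QQ(m,W)$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:rate}
\bigl|\widehat\theta-E_Q[f]\bigr|\le\frac C\gamma\sqrt{\frac{W\log(2/\alpha)}n}.
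\end{equation}
\end{theorem}

The order $n^{-1/2}$ cannot be improved even with labelled target data. For the majority vote in Example~\ref{ex:main}, any fixed $\epsilon>0$ and large $d$, the theorem allows $m=d^{1/4-\epsilon}$ shifted features for all $n$. If $n$ is polynomial in $d$, it allows $m=d^{1/2-\epsilon}$.

\begin{proof}
We may assume that $\log(2/\alpha)\le n$, since otherwise $\widehat\theta=0$ satisfies \eqref{eq:rate}. By \eqref{eq:depth}, we have $K\ge\Gamma$ and
\begin{equation}\label{eq:lambda}
\lambda:=5m\tau=\frac{105\,m\sqrt\kappa}{\gamma\sqrt K}\le\frac12K^{-a/6}.
\end{equation}
Let $k$ be the least positive integer with $K^{ak/6}\ge\sqrt n$. Then $\lambda^k\le n^{-1/2}$ and $K^{k-1}\le n^{3/a}$.

\emph{Step 1: a tree built from the source.} We grow a tree of functions with root $f$. Every node $g$ at a level $i<k$ is split by Proposition~\ref{pr:split}, with $\delta=\alpha K^{-4k}/2$, as
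\[
g=\phi+\tau g_0+\sum_{t=1}^Sc_tg_t.
\]
Its children are $g_0,\ldots,g_S$. Here $\phi$, $c_t$ and $B_t$ depend on the node.

Level $i$ has at most $(S+1)^i\le K^{4i}$ nodes. Their simulators have bound $K^{ci}$ and need at most $7^idK^c$ operations. For $i<k$ the bound is at most $n^{3c/a}$. Since $\gamma\ge K^{-1/2}$, the condition on $\beta$ in Proposition~\ref{pr:split} follows from \eqref{eq:depth} if $C$ is large enough. With probability at least $1-\alpha/2$ all splits succeed, and we condition on such a tree.

\emph{Step 2: the observable parts.} Consider a node $g$ at a level $i<k$, and let $b$ be the bound of the label-free simulator of its function $\phi$. For each target observation, average $\lceil b^2\rceil$ runs of this simulator. This gives $n$ independent, identically distributed variables with mean $E_Q[\phi]$ and second moment at most $W\|\phi\|^2+1\le5W/\gamma^2$. Let $\widehat\mu(g)$ be their median of means (Appendix~\ref{se:tools}) for the failure probability $\alpha K^{-5i}/4$. With probability at least $1-\alpha/2$, we have at all these nodes
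\begin{equation}\label{eq:nu}
\bigl|\widehat\mu(g)-E_Q[\phi]\bigr|\le\nu_i:=\frac{c_*}\gamma\sqrt{\frac{5W\bigl(\log(8/\alpha)+5i\log K\bigr)}n}.
\end{equation}

\emph{Step 3: the recursion.} Define $\Delta_k=\sqrt W$ and $\Delta_i=\nu_i+\lambda\Delta_{i+1}$ for $i<k$. Write $[z]_\Delta=z\,\mathbf 1_{\{|z|>\Delta\}}$. Put $\widehat\theta(g)=0$ at level $k$, and at level $i<k$ put
\[
\widehat\theta(g)=\widehat\mu(g)+\tau\,\widehat\theta(g_0)+\sum_{t=1}^Sc_t\,\bigl[\widehat\theta(g_t)\bigr]_{\Delta_{i+1}}.
\]
The estimator is $\widehat\theta=\widehat\theta(f)$.

We claim that \eqref{eq:nu} implies $|\widehat\theta(g)-E_Q[g]|\le\Delta_i$ for every node $g$ at level $i$. At level $k$ this holds because $|E_Q[g]|\le\|w\|\,\|g\|\le\sqrt W$. Assume that it holds at level $i+1$, and let $I$ be the set of shifted features.
\begin{itemize}
\item If $B_t\cap I=\emptyset$, then $E_Q[g_t]=0$ by \eqref{eq:null} and Proposition~\ref{pr:split}~(ii). Hence $|\widehat\theta(g_t)|\le\Delta_{i+1}$, and the thresholded estimate has no error at all.
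\item If $B_t\cap I\ne\emptyset$, the thresholded estimate has error at most $2\Delta_{i+1}$. By Proposition~\ref{pr:split}~(iii), the weights $c_t$ of these terms sum to at most $2m\tau$.
\end{itemize}
The error at $g$ is therefore at most $\nu_i+(\tau+4m\tau)\Delta_{i+1}\le\Delta_i$, which proves the claim.

At the root, the error is at most $\Delta_0=\sum_{i<k}\lambda^i\nu_i+\lambda^k\sqrt W$. By \eqref{eq:lambda}, we have $\sum_i\lambda^i\le2$, and $\sum_i\lambda^i\sqrt{i\log K}\le4\lambda\sqrt{\log K}$ is bounded in terms of $a$. This gives \eqref{eq:rate}.

The number of operations in all three steps is polynomial in $d$, $n$, $\log(2/\alpha)$ and $K^k$. As $K^k\le d\,n^{3/a}$, it is at most $(dn)^C$.
\end{proof}

A \emph{statistical query} with tolerance $\eta$ (Kearns~\cite{Kearns}) is a measurable function $q:\Omega\to[-1,1]$. Any number within $\eta$ of $E_Q[q]$ is an admissible answer. The query is \emph{label-free} if $q$ is $\mathcal H$-measurable. Many supervised learning methods, such as gradient descent on an expected loss with bounded gradients, need their data only in this form.

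\begin{corollary}\label{co:sq}
Under the assumptions of Theorem~\ref{th:main} with $\beta=0$, let $Q\in\QQ(m,W)$ and $0<\eta<1$. Any $N$ adaptively chosen statistical queries with tolerance $\eta$ about the \emph{labelled} target distribution can all be answered admissibly, with probability at least $1-\alpha$, from $O\bigl(NW\log(2N/\alpha)/(\gamma\eta)^2\bigr)$ unlabelled observations. The number of operations is polynomial in $d$, $N$, $W$, $1/\eta$ and $\log(2/\alpha)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to each query, with fresh observations and failure probability $\alpha/N$.
\end{proof}

\begin{remark}\label{rm:parity}
Under the same assumptions, the shifted features can be hard to find. Add $d$ independent fair signs to the features of Example~\ref{ex:main}, and let $w=1+\frac12\prod_{j\in I}X_j$ for a set $I$ of $m$ of the new features. Recovering $I$ is then the problem of learning a sparse parity with noise \cite{Beretta}, for which no algorithm with running time $d^{o(m)}$ is known when $m$ is small relative to $d$. Thus the two tasks of Chen et al.~\cite{CZZ}, estimating and explaining, should be separated computationally.\hfill\qed
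\end{remark}

\begin{remark}
It suffices that the assumptions hold for a fitted model $\widehat P$ whose total variation distance from $P$ is at most $\alpha/(2nW)$. Choose a version of $w$ that is everywhere a $[0,W]$-valued function of $(X_I,Y)$. The normalised measure $\widehat Q\propto w\widehat P$ belongs to the class $\QQ(m,2W)$ of $\widehat P$, and its distance from $Q$ is at most $\alpha/n$. Hence \eqref{eq:rate} holds for $Q$, with a larger constant, with probability at least $1-2\alpha$.\hfill\qed
\end{remark}

\subsection{Estimation at the depth used for identifiability}

At depth $2m$, the recursion above need not contract. Lemma~\ref{le:one} still removes $m$ from the exponent of $d$.

\begin{theorem}\label{th:2m}
Let Assumptions~\ref{as:rank}, \ref{as:weak} and \ref{as:access} hold with $K=2m$ and $\beta=0$. Let $\epsilon,\alpha\in(0,1)$ and $H=m\kappa W/(\gamma\epsilon)$. There is an estimator that uses
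\[
O\Bigl(\frac{m\log H+\log(1/\alpha)}{\gamma^2\epsilon^2}\Bigr)\ \text{observations}\quad\text{and}\quad d\,\log^2(d/\alpha)\,H^{O(m)}\ \text{operations},
\]
and that for every $Q\in\QQ(m,W)$ is within $\epsilon$ of $E_Q[f]$ with probability at least $1-\alpha$. The implied constants are universal.
\end{theorem}

The proof is in Appendix~\ref{se:proofs}. For each conditioning set $J$, it computes from the source a short list $U_J$ of the features whose shift could cause a noticeable bias. Only these lists have to be searched.

\subsection{Why weak dependence is needed}

Identifiability requires no assumption on the dependence of the features. Efficient estimation by statistical queries does.

\begin{theorem}\label{th:lower}
Let $m\ge3$ be odd, $K\ge2m$ and $d\ge10^4K^2$. There is a source $P$ with two classes and binary features that has the following properties:
\begin{itemize}
\item[(i)] The label and the features are independent given one unobserved binary variable. Assumption~\ref{as:rank} holds at depth $K$ with $\gamma=1/6$ and $\beta=0$.
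\item[(ii)] Suppose that a randomised algorithm with full knowledge of $P$ makes $N$ label-free statistical queries with tolerance $\eta$. Suppose that for all $Q\in\QQ(m,2)$ and all admissible answers, it estimates $Q[A_1]$ to within $(40K)^{-m}$ with probability at least $2/3$. Then
\[
N/\eta^2\ \ge\ \bigl(d/(4m)\bigr)^{m/2}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{se:proofs}. By (i), conditional simulation from this source is easy.

Both of our estimators use the target only through approximations of expectations $E_Q[\phi]$, so they can be run with label-free statistical queries. Fix $m$ and consider the accuracy in (ii). The estimator of Theorem~\ref{th:2m} has $N/\eta^2$ bounded independently of $d$. With $K=\lceil\log d\rceil$, the estimator of Theorem~\ref{th:main} has $N/\eta^2$ bounded by a power of $\log d$. No statistical query algorithm can therefore achieve either guarantee without Assumption~\ref{as:weak}.

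\begin{remark}
The exponent in Theorem~\ref{th:lower} has the right order. If $\beta=0$, the function $\phi_J=\mathbf s^\top(M_J^\top)^{-1}E_P[f\mathbf e_Y\,|\,\F_J]$ satisfies $|\phi_J|\le1/\gamma$ and $\Pi_J\phi_J=\Pi_Jf$. Hence $E_Q[\phi_J]=E_Q[f]$ whenever $I\subset J$. The selection rule in the proof of Theorem~\ref{th:2m}, with $U_J=[d]\setminus J$, then attains accuracy $\epsilon$ from at most $(d+1)^{2m}$ queries with tolerance $\gamma\epsilon/3$.\hfill\qed
\end{remark}

\section{Conclusions}

For weakly dependent features and a rank condition of sufficient depth, not knowing the shifted features costs only a polynomial amount of computation. It adds no factor depending on $d$ or $m$ to the estimation error. This remains so when the shifted features themselves are hard to find. With strongly dependent features, the cost of exhaustive search is unavoidable for statistical query algorithms, up to a constant factor in the exponent.

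The results have limits. They require conditional simulation from the source or from an accurate model of it, and we have not tried to make the constants or the degree of the polynomial practical. We also do not know whether fully polynomial time is possible at depths between $2m$ and $m^2$.

\appendix

\section{Some tools from probability theory}
\label{se:tools}

\textbf{Tail bounds.} By Hoeffding's inequality, the average of $N$ independent variables with values in $[-b,b]$ deviates from its mean by at least $x$ with probability at most $2\exp(-Nx^2/(2b^2))$. By Chernoff's bound, a binomial variable with mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

\textbf{Median of means.} There is a universal constant $c_*$ with the following property. Given $0<\delta<1$ and $n$ independent copies of a variable with second moment at most $V$, the median of the averages over $\lceil8\log(1/\delta)\rceil$ groups of equal size is within $c_*\sqrt{V\log(2/\delta)/n}$ of the mean with probability at least $1-\delta$ (Theorem~2 of Lugosi and Mendelson~\cite{LM}). If there are fewer observations than groups, we use the estimate $0$, which then satisfies the same bound.

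\textbf{Estimating norms.} Let $g$ have a simulator with bound $b$. Draw $\omega$ from $P$ and multiply the outputs of two independent runs on $\omega$. The product has mean $\|g\|^2$. By Hoeffding's inequality, $O(b^4x^{-2}\log(2/\delta))$ repetitions estimate $\|g\|^2$ to within $x\le1$ with probability at least $1-\delta$.

\section{Proofs}
\label{se:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:one}}]
We define $\phi$ by its simulator. Given a feature vector $x$, draw $N+1$ independent labelled points from $P[\,\cdot\,|\,X_J=x_J]$, where $N=\lceil36/(\gamma^3\zeta^2)\rceil$. Let $\widehat M$ be the average of $\mathbf s\,\mathbf e_Y^\top$ over the first $N$ points. Put $\widehat G=(\widehat M^\top)^{-1}$ if $\sigma_{\min}(\widehat M)\ge\gamma/2$, and $\widehat G=0$ otherwise. With $\omega'=(x',y')$ the last point, output
\[
\mathbf s(x)^\top\widehat G\,\mathbf e_{y'}\,\widetilde f(\omega').
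\]
This simulator is label-free and has bound $2b/\gamma$. Its mean is $\phi=\mathbf s^\top G\,\mathbf z$, where $G=\E\widehat G$ and $\mathbf z=E_P[f\mathbf e_Y\,|\,\F_J]$ are $\F_J$-measurable. Since $|\mathbf z|\le E_P[\,|f|\,|\,\F_J]$, we have $\|\phi\|\le2/\gamma$. Hence $u=f-\phi$ satisfies $\|u\|\le3/\gamma$ and $|u|\le3b/\gamma$.

We next bound $\Pi_Ju$. On the event $\{\sigma_{\min}(M_J)\ge\gamma\}$,
\[
|\Id-M_J^\top\widehat G|\le(2/\gamma)\,|\widehat M-M_J|.
\]
Indeed, if $\widehat G\ne0$, the matrix on the left equals $(\widehat M-M_J)^\top\widehat G$. If $\widehat G=0$, then $|\widehat M-M_J|\ge\gamma/2$. Each matrix $\mathbf s\,\mathbf e_Y^\top$ has Frobenius norm at most $1$, so $\E|\widehat M-M_J|\le N^{-1/2}$. Moreover, $E_P[u\,\mathbf e_Y\,|\,\F_J]=(\Id-M_J^\top G)\mathbf z$. With \eqref{eq:balance}, it follows on this event that
\[
E_P[(\Pi_Ju)^2\,|\,\F_J]=\sum_{i=1}^\ell\frac{E_P[u\mathbf 1_{A_i}\,|\,\F_J]^2}{P[A_i\,|\,\F_J]}\le\frac{4|\mathbf z|^2}{\gamma^3N}.
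\]
On the complementary event we use $|\Pi_Ju|\le3b/\gamma$. Altogether,
\[
\|\Pi_Ju\|\le\frac2{\sqrt{\gamma^3N}}+\frac{3b\sqrt\beta}\gamma\le\frac{2\zeta}3.
\]

Now let $N'=\lceil(\kappa/\rho)\log(9/(\gamma\zeta))\rceil$ and $v=\rho\sum_{t=0}^{N'-1}T^tu$. Then
\[
\rho^{-1}\E D_Bv=\rho^{-1}(\Id-T)v=u-T^{N'}u.
\]
By Lemma~\ref{le:block}, $\|T^{N'}u\|\le\|\Pi_Ju\|+(1-\rho/\kappa)^{N'}\|u\|\le\zeta$. This is the second inequality in \eqref{eq:one}.

The function $u-T^{N'}u$ lies in $\ker\Pi_J$ and has norm at most $\|u\|$. Again by Lemma~\ref{le:block}, $\|v-\Pi_Jv\|\le\kappa\|u\|$. Therefore
\[
\E\|D_Bv\|^2=\langle v,(\Id-T)v\rangle=\rho\,\langle v-\Pi_Jv,\,u-T^{N'}u\rangle\le\rho\kappa\|u\|^2\le\rho\Gamma.
\]

To simulate $v(\omega)$, choose $t$ uniformly from $\{0,\ldots,N'-1\}$, run $t$ steps of the chain $T$ from $\omega$, and output $\rho N'(\widetilde f-\widetilde\phi)$ at the end point. This has bound $3b\rho N'/\gamma$. The operation counts follow because a step of the chain costs $O(d)$ and $\ell\le1/\gamma$.
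\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:split}}]
Let $\rho=\zeta=1/K$. We describe one attempt at constructing \eqref{eq:split}, and then show that it succeeds with probability at least $1/2$.

\emph{The construction.} Let $\xi_{tj}$, $t\le S$, $j\le d$, be independent Bernoulli variables with mean $\rho$. In round $t=1,\ldots,S$, the \emph{load} of feature $j$ is the sum of the $c_{t'}$ with $t'<t$ and $j\in B_{t'}$. The round consists of the following steps.
\begin{enumerate}
\item Let $J_t$ be the set of features with load greater than $\tau$. Abandon the attempt if $|J_t|>K$.
\item Take $\phi_t$ and $v_t$ from Lemma~\ref{le:one} with $J=J_t$. Put $B_t=\{j\notin J_t:\xi_{tj}=1\}$ and $g_t=D_{B_t}v_t$.
\item Estimate $\|g_t\|^2$ to within $\rho$. Let $r_t^2$ be $\rho$ plus the positive part of the estimate. Put $f_t=g_t/r_t$ and $c_t=r_t/(\rho S)$. Abandon the attempt if $c_t>\tau$.
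\end{enumerate}
After the last round, put
\[
\phi=\frac1S\sum_{t=1}^S\phi_t,\qquad f_0=\frac1{\tau S}\sum_{t=1}^S\bigl(f-\phi_t-\rho^{-1}g_t\bigr).
\]
Estimate $\|f_0\|^2$ to within $1/4$, and accept the attempt if the estimate is at most $1/2$.

\emph{Accepted attempts are correct.} Equation \eqref{eq:split} and property (ii) hold by construction. If the norm estimates are accurate, then
\begin{equation}\label{eq:r}
\|g_t\|^2\le r_t^2\le\|g_t\|^2+2\rho,
\end{equation}
and (i) follows. A load stops growing once it exceeds $\tau$, and it grows in steps of at most $\tau$. This gives (iii).

To simulate $g_t(\omega)$, redraw the features in $B_t$ to obtain $\omega'$, and output $\widetilde v_t(\omega)-\widetilde v_t(\omega')$. To simulate $\phi$ or $f_0$, choose one summand uniformly at random. Since $\Gamma$, $1/\rho$, $1/\zeta$, $1/r_t$ and $1/\tau$ are all at most $K$, we obtain (iv).

\emph{The probability of acceptance.} Put $g_t=0$ for the rounds in which step 2 is not reached. Let $\E_t$ denote expectation given the rounds before $t$. The row $(\xi_{tj})_j$ is independent of these rounds, so \eqref{eq:one} gives $\E_t\|g_t\|^2\le\rho\Gamma$. Markov's inequality and the orthogonality of martingale differences show that each of the events
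\begin{equation}\label{eq:events}
\sum_t\|g_t\|^2\le10\rho S\Gamma,\qquad\Bigl\|\sum_t(g_t-\E_tg_t)\Bigr\|^2\le10\rho S\Gamma
\end{equation}
has probability at least $0.9$. By Chernoff's bound, the event
\begin{equation}\label{eq:design}
\sum_t\xi_{tj}\le2S\rho\quad\text{and}\quad\sum_t\xi_{tj}\xi_{tj'}\le2S\rho^2\qquad\text{for all }j\ne j'
\end{equation}
fails with probability at most $d^2e^{-3K}\le e^{-K}<0.1$.

Assume \eqref{eq:events}, \eqref{eq:design} and the accuracy of the norm estimates. We show that the attempt is accepted. Put $c_t=0$ for rounds that are not reached. By \eqref{eq:r} and \eqref{eq:events},
\[
\sum_tc_t^2\le\frac{11\Gamma}{\rho S}=\frac{11\Gamma}{9K^2}\le\tau^2,
\]
so the attempt is not abandoned in step 3.

For a set $U$ of $K$ features, \eqref{eq:design} gives $\sum_t(\sum_{j\in U}\xi_{tj})^2\le2S\rho K+2S\rho^2K^2=4S$. By the Cauchy--Schwarz inequality, the total load of $U$ never exceeds
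\[
\sum_tc_t\sum_{j\in U}\xi_{tj}\le\sqrt{\frac{11\Gamma}{\rho S}}\,\sqrt{4S}=\sqrt{44\,\Gamma K}<K\tau.
\]
Hence there are never $K$ features with load greater than $\tau$, and the attempt is not abandoned in step 1.

Finally,
\[
\tau f_0=\frac1S\sum_t\bigl(f-\phi_t-\rho^{-1}\E_tg_t\bigr)-\frac1{\rho S}\sum_t(g_t-\E_tg_t).
\]
By \eqref{eq:one} and \eqref{eq:events}, $\tau\|f_0\|\le1/K+\sqrt{10\Gamma/(9K^2)}\le\tau/2$. So the last test is passed as well.

\emph{Repetition.} Make up to $R=\lceil\log_2(2/\delta)\rceil$ independent attempts, and return the first that is accepted. Use enough runs (Appendix~\ref{se:tools}) that in each attempt all norm estimates are accurate except with probability $\delta/(2R)<0.2$. Each attempt is then accepted with probability at least $1/2$, and the total failure probability is at most $2^{-R}+\delta/2\le\delta$. The stated cost follows from the simulator bounds above.
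\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:2m}}]
Let $\zeta=\epsilon/(24m\sqrt W)$ and $1/\rho=\lceil2\Gamma/\zeta^2\rceil$. For $|J|\le2m$, take $\phi_J$ and $v_J$ from Lemma~\ref{le:one} with $b=1$, and define
\[
\psi_{J,j}=\rho^{-1}\,\E\bigl[\mathbf 1_{\{j\in B\}}\|D_Bv_J\|\bigr].
\]
This is zero for $j\in J$. By \eqref{eq:null} and \eqref{eq:one},
\begin{equation}\label{eq:bias}
\bigl|E_Q[f]-E_Q[\phi_J]\bigr|\le\sqrt W\Bigl(\zeta+\sum_{j\in I}\psi_{J,j}\Bigr).
\end{equation}

\emph{Short lists.} If $U$ has $1/\rho$ elements, then $\E|B\cap U|^2\le2$. The average of $\psi_{J,j}$ over $j\in U$ is therefore
\[
\E\bigl[|B\cap U|\,\|D_Bv_J\|\bigr]\le\sqrt{2\rho\Gamma}\le\zeta.
\]
So fewer than $1/\rho$ of the $\psi_{J,j}$ exceed $\zeta$. Estimate all of them to within $\zeta$, and let $U_J$ be the set of $j\notin J$ whose estimate exceeds $2\zeta$. Then $|U_J|<1/\rho$, and $\psi_{J,j}\le3\zeta$ for $j\notin U_J$. (If an inaccurate estimate produces a longer list, stop and output $0$.)

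Let $\mathcal T$ be the family of sets obtained from $\emptyset$ by repeatedly passing from $J$, with $|J|<2m$, to $J\cup\{j\}$ with $j\in U_J$. It has $H^{O(m)}$ members, and we compute $U_J$ only for these. For one set $J$, it suffices to draw $H^{O(1)}\log(d/\alpha)$ blocks $B$, estimate each $\|D_Bv_J\|$ to within $\rho\zeta/2$, and average. By Appendix~\ref{se:tools} and a union bound, all lists are then as described with probability at least $1-\alpha/2$, at a total cost of $d\log^2(d/\alpha)H^{O(m)}$.

Call $J\in\mathcal T$ \emph{adequate} for a set $I'$ if $U_J\cap I'=\emptyset$. Every $I'$ with $|I'|\le2m$ has an adequate set. To find one, start with $J=\emptyset$ and add elements of $U_J\cap I'$ for as long as there are any.

\emph{Selection.} For $J\in\mathcal T$, let $\widehat\theta_J$ be the average output of the simulator of $\phi_J$ on the target observations. The outputs are bounded by $2/\gamma$. With the stated number of observations, Hoeffding's inequality gives $|\widehat\theta_J-E_Q[\phi_J]|\le\epsilon/6$ for all $J\in\mathcal T$, with probability at least $1-\alpha/2$. If $J$ is adequate for $I$, the right-hand side of \eqref{eq:bias} is at most $4m\sqrt W\zeta=\epsilon/6$. Hence
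\begin{equation}\label{eq:adequate}
|\widehat\theta_J-E_Q[f]|\le\epsilon/3\qquad\text{whenever $J$ is adequate for $I$.}
\end{equation}

Call a pair $J,J'\in\mathcal T$ a \emph{conflict} if $|\widehat\theta_J-\widehat\theta_{J'}|>2\epsilon/3$. By \eqref{eq:adequate}, $I$ meets $U_J\cup U_{J'}$ for every conflict. We can find some set $\widehat I$ of at most $m$ features with this property by a search with at most $(2/\rho)^m$ branches: take a conflict that is not yet met, and try each element of $U_J\cup U_{J'}$.

Output $\widehat\theta_J$ for any $J$ that is adequate for $\widehat I$. Let $J^*$ be adequate for $I\cup\widehat I$. Both $J$ and $J^*$ are adequate for $\widehat I$, so they are not a conflict. Applying \eqref{eq:adequate} to $J^*$ gives $|\widehat\theta_J-E_Q[f]|\le\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lower}}]
Code the labels as $\pm1$, with $A_1=\{Y=1\}$. Let $Z$ be a fair sign and $\mu=1/(10K)$. Given $Z$, let $Y,X_1,\ldots,X_d$ be independent signs with
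\[
E_P[Y\,|\,Z]=Z/2,\qquad E_P[X_j\,|\,Z]=\mu Z.
\]
The classifier is the sign of $\sum_jX_j$, with ties resolved as $+1$.

\emph{Proof of (i).} Let $|J|\le K$. As $((1+\mu)/(1-\mu))^K<3/2$, the probability $p_J=P[Z=1\,|\,\F_J]$ lies in $[0.4,0.6]$. If $Z$ itself were the classifier, the conditional confusion matrix would be
\[
\begin{pmatrix}p_J&0\\0&1-p_J\end{pmatrix}\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix},
\]
whose smallest singular value is at least $0.2$. Given $X_J$ and $Z$, the variable $Z\sum_jX_j$ has mean at least $(d-K)\mu-K\ge d\mu/2$. By Hoeffding's inequality, the classifier differs from $Z$ with conditional probability at most $2e^{-d\mu^2/8}<0.01$. Hence $\sigma_{\min}(M_J)\ge0.2-0.01\sqrt2>1/6$.

\emph{Proof of (ii).} Write $m=2k+1$, and define the odd polynomial
\[
p(x)=\int_0^x(\mu^2-t^2)^k\,dt,\qquad\epsilon_0=p(\mu)\ge\mu^m\int_0^1(1-t)^k\,dt\ge\frac{\mu^m}m.
\]
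Its degree is $m$. The absolute values of its coefficients sum to at most $1/3+(1+\mu^2)^k-1\le1$, and its derivatives of orders $1,\ldots,k$ vanish at $\pm\mu$.

For $|I|=m$, define $g_I$ by replacing each power $x^r$ in $p$ with the average of $\prod_{j\in V}X_j$ over the $r$-element subsets $V$ of $I$. Then $|g_I|\le1$. Moreover, $g_I$ is symmetric, is affine in each variable, and equals $p(x)$ at $(x,\ldots,x)$. Taylor expansion at $(\mu Z,\ldots,\mu Z)$ therefore gives
\[
h_I:=g_I-\epsilon_0Z=\sum_{V\subset I,\ |V|>k}\frac{(m-|V|)!}{m!}\,p^{(|V|)}(\mu Z)\prod_{j\in V}(X_j-\mu Z).
\]
It follows that $E_P[h_I\,|\,Z,Y]=0$ and $E_P[h_I^2]\le1$, and that $E_P[h_Ih_{I'}]=0$ if $|I\cap I'|\le k$.

Let $Q_I$ have the density
\[
w_I=1+\tfrac14(2\epsilon_0Y-g_I)\ \in\ [1/4,\,7/4].
\]
Then $Q_I\in\QQ(m,2)$ and $E_{Q_I}[Y]=\frac14(2\epsilon_0-\epsilon_0/2)$. Since $4^m\ge11m$,
\begin{equation}\label{eq:gap}
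Q_I[A_1]-P[A_1]=3\epsilon_0/16>2\,(40K)^{-m}.
\end{equation}
For a label-free query $q$, we have $E_P[qY]=E_P[qZ]/2$ and hence
\begin{equation}\label{eq:query}
E_{Q_I}[q]-E_P[q]=-\tfrac14E_P[q\,h_I].
\end{equation}

Let $\mathcal I$ be a maximal family of $m$-element sets whose pairwise intersections have at most $k$ elements. A uniformly random $m$-element set shares more than $k$ elements with a given one with probability at most $\binom m{k+1}(m/d)^{k+1}\le(4m/d)^{k+1}$. Maximality therefore implies $|\mathcal I|\ge(d/(4m))^{k+1}$. By \eqref{eq:query} and Bessel's inequality, for each query the answer $E_P[q]$ is inadmissible for at most $1/(16\eta^2)$ of the targets $Q_I$, $I\in\mathcal I$.

Choose $I$ uniformly from $\mathcal I$, and answer each query with $E_P[q]$ whenever this is admissible for $Q_I$. For fixed random choices of the algorithm, the run coincides with the exactly answered run for the target $P\in\QQ(m,2)$, except with probability at most $N/(16\eta^2|\mathcal I|)$. By \eqref{eq:gap}, no output is correct for both $P$ and $Q_I$. Consequently
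\[
\frac23\le\frac13+\frac N{16\eta^2|\mathcal I|},
\]
which gives $N/\eta^2\ge|\mathcal I|\ge(d/(4m))^{m/2}$.
\end{proof}

\end{document}
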